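# Sample Sizes Multiply: The Admissible Dimension for Time Dependent Linear Models with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates have finitely many moments and polynomially decaying functional dependence, guarantees for sparse regression require the dimension $p$ to be at most a power of the sample size. We ask how this limit changes when independent auxiliary series are available. It depends on the *product* of the sample sizes, not on their sum. With $\iota$ moments, dependence exponent $\alpha$ and bounded sparsity, the critical dimension is $(n_0n_1\cdots n_M)^{\iota(\alpha+1/2)}$, up to logarithmic factors. Below it the minimax rate is a staircase in $p$, and series that are each useless alone can jointly give consistent estimation. A screened best subset estimator attains this rate. The Trans-Lasso can be inconsistent far below the critical dimension, for every choice of tuning parameters.

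The model and the main results are given in Section 1, and Section 2 compares them with earlier work. The upper bound, Theorem 1, is proved in Section 3. The lower bounds, Theorem 2, and the resulting minimax rates are proved in Section 4. Section 5 shows that $\ell_1$ methods do not reach the critical dimension.

## 1 Model and Main Results

### 1.1 Setting

We use the framework of Liu, Jia and Guo (2026). A target study $k=0$ and auxiliary studies $k=1,\ldots,M$ follow

$$y^{(k)}=X^{(k)}w^{(k)}+\epsilon^{(k)},\qquad X^{(k)}=(x_1^{(k)},\ldots,x_{n_k}^{(k)})^\top\in\mathbb R^{n_k\times p},\qquad p\ge3 .$$

The parameter of interest is $\beta^*=w^{(0)}$, and the contrasts are $\delta^{(k)}=\beta^*-w^{(k)}$.

We write $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for moment norms. For a matrix, $|\cdot|_2$ and $|\cdot|_F$ are the spectral and Frobenius norms, and $X_T$ consists of the columns in $T$.

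Let $\zeta_t=g(\ldots,\eta_{t-1},\eta_t)$ be a causal process with i.i.d. innovations. Its functional dependence measure (Wu, 2005) is $\phi_{l,q}(\zeta)=\|\zeta_t-\zeta_t'\|_q$, where $\zeta_t'$ is obtained by replacing $\eta_{t-l}$ with an independent copy. Put

$$\Delta_{m,q}(\zeta)=\sum_{l\ge m}\phi_{l,q}(\zeta),\qquad \|\zeta_\cdot\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\Delta_{m,q}(\zeta).$$

**Condition 1.** Each $x^{(k)}_t$ is a centered causal process whose covariance matrix satisfies $\lambda_{\min}(\Sigma^{(k)})\ge c_0>0$. For some $\iota>2$ and $\alpha>0$, $\sup_{|v|_2=1}\|v^\top x^{(k)}_\cdot\|_{\iota,\alpha}\le N_X$.

**Condition 2.** Each $\epsilon^{(k)}_t$ is a centered causal process with $\Delta_{0,q}(\epsilon^{(k)})\le N_e$, where $1/q+1/\iota\le1/2$. The innovation sequences of the $2(M+1)$ covariate and error processes are independent.

Let $\mathcal P(s,h)$ be the set of laws that satisfy both conditions, with $|\beta^*|_0\le s$ and $\max_k|\delta^{(k)}|_1\le h$. We take $c_0\le1$, $N_X\ge3\sqrt\iota$ and $N_e\ge2\sqrt q$, so that the standard Gaussian model belongs to the class. Constants $c,C,C_0$ depend only on $(\iota,\alpha,q,c_0,N_X,N_e)$ unless stated otherwise. Set

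$$\kappa=\iota(\alpha+1/2)>1,\qquad \gamma=4\iota/(\iota-2)>4 .$$

### 1.2 The estimator and its upper bound

Call $T\subseteq\{1,\ldots,p\}$ *$B$-regular in study $k$* if

$$|X_T^{(k)}|_2^2\le Bn_k\qquad\text{and}\qquad\sum_{j\in T}\sum_{t\le n_k}|x^{(k)}_{tj}|^\iota\le Bsn_k .$$

Subsets of a $B$-regular set are $B$-regular, and the union of two $B$-regular sets is $2B$-regular. For a nonempty set of studies $\mathcal I\subseteq\{0,\ldots,M\}$, define

$$\widehat\beta\in\arg\min_b\sum_{k\in\mathcal I}\frac1{n_k}|y^{(k)}-X^{(k)}b|_2^2 . \tag{1.1}$$

The minimum is over vectors whose support has at most $s$ elements and is $B$-regular in every study of $\mathcal I$.

**Theorem 1.** *There is a constant $C_0$ with the following property. Let $r=|\mathcal I|$ and $B\ge C_0$, and put*

$$\Gamma=B^{\min(r,2s)+2},\qquad m_k=\frac{n_k}{(s\Gamma)^\gamma\log p}.$$

*Suppose that $m_k\ge1$ for all $k\in\mathcal I$ and that*

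$$p\le\prod_{k\in\mathcal I}m_k^{\kappa}. \tag{1.2}$$

*Then, under every law in $\mathcal P(s,h)$, with probability at least $1-C_0r/B$,*

$$|\widehat\beta-\beta^*|_2\le\Gamma^2\Big(\sqrt{\frac{s\log p}{\min_{k\in\mathcal I}n_k}}+h\Big).$$

At a fixed confidence level, $\Gamma$ is a constant when $M$ is fixed. It is polynomial in $M$ when $s$ is fixed.

### 1.3 Lower bounds and the minimax rate

Write $\bar n_k=n_k\log^2n_k$ and

$$\mathcal R(s,h;x)=\inf_{\widetilde\beta}\sup_{\mathbb P\in\mathcal P(s,h)}\mathbb P\big(|\widetilde\beta-\beta^*|_2^2\ge x\big),$$

where the infimum is over all estimators based on all the studies.

**Theorem 2.** *Suppose that $\min_kn_k\ge C$.*

*(i) For every $x>0$, $\ \mathcal R(1,0;x)\ge1-p^{-1}\prod_{k=0}^M\bar n_k^\kappa$.*

*(ii) Let $\mathcal I$ be a proper, possibly empty, subset of $\{0,\ldots,M\}$. Put $N'=\sum_{k\notin\mathcal I}n_k$ and $\Lambda=\lfloor p/s\rfloor\prod_{k\in\mathcal I}\bar n_k^{-\kappa}$. If $\Lambda\ge16$, then*

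$$\mathcal R\Big(s,0;\frac{s\log\Lambda}{16N'}\Big)\ge1-\frac2{N'}-\frac{16}{\log\Lambda}-\frac2{\Lambda^{1/4}} .$$

*(iii) $\mathcal R(1,h;h^2/2)\ge1-\bar n_0^\kappa/p$.*

For fixed $s$ and $M$, condition (1.2) and part (i) locate the critical dimension at $(n_0\cdots n_M)^\kappa$, up to logarithmic factors.

In the least favorable models, every $\Sigma^{(k)}$ is the identity, every column of every design is an i.i.d. standard Gaussian sequence, and the errors are i.i.d. Gaussian. Neither robustification nor knowledge of the covariance matrices can therefore move the threshold.

**Corollary 1.** *Fix $M$. Let $n\to\infty$ with $n_k=n^{a_k+o(1)}$, $a_k>0$, $p=n^{b+o(1)}$ and $s=n^{o(1)}$. Assume $b>\kappa a_0$, so that the target study alone admits no consistent estimator. Order the studies by length, $n_{(1)}\ge\cdots\ge n_{(M+1)}$, and put $A_r=a_{(1)}+\cdots+a_{(r)}$, $A_0=0$.*

*(i) If $\kappa A_{r-1}<b<\kappa A_r$, the minimax rate of $|\widetilde\beta-\beta^*|_2^2$ over $\mathcal P(s,h)$ is*

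$$\psi_n=\frac{s\log p}{n_{(r)}}+h^2 .$$

*That is, at any fixed confidence level some estimator has squared error $O(\psi_n)$ uniformly over the class, and $\mathcal R(s,h;c'\psi_n)\to1$ for some $c'>0$.*

*(ii) If $b>\kappa A_{M+1}$, then $\mathcal R(s,h;x)\to1$ for every $x>0$.*

For example, take one source with $n_1$ polynomially larger than $n_0$, and $h=0$. Up to dimension $n_1^\kappa$ the rate is $s\log p/n_1$. Between $n_1^\kappa$ and $(n_0n_1)^\kappa$, neither study permits consistent estimation alone, but together they give the rate $s\log p/n_0$. Beyond $(n_0n_1)^\kappa$ no estimator is consistent.

The threshold persists when the number of sources grows.

**Corollary 2.** *Fix $s$, and let $h=0$, $n_k=n$, $M+1=n^{o(1)}$ and $\log p\sim b(M+1)\log n$. If $b<\kappa$, squared error $n^{-1+o(1)}$ is attainable with probability tending to one. If $b>\kappa$, no estimator is uniformly consistent.*

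**Remark 1.** We do not claim that the power of $s$ in $m_k$ is optimal, and the exact threshold for polynomially growing $s$ is not determined here. The estimator takes $s$, $\iota$, $B$ and $\mathcal I$ as inputs. It enumerates supports, so it runs in polynomial time only for bounded $s$.

## 2 Comparison with Existing Results

Wu and Wu (2016) analyzed the Lasso under polynomial functional dependence by means of Nagaev inequalities, and Liu, Jia and Guo (2026) extended that analysis to transfer learning. In the finite moment case, the latter control the target Gram matrix entrywise (see Lemma 4 of their supplement). This forces $p\log p\lesssim n_0^{\iota/4-1/2}$, however many sources there are. Adamek, Smeekes and Wilms (2023) have a comparable polynomial restriction under near-epoch dependence. Wong, Li and Tewari (2020) allow much larger dimensions, but assume sub-Weibull tails and geometric mixing.

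For $M+1$ series of length $n$, Theorems 1 and 2 give the sharp exponent $(M+1)\iota(\alpha+1/2)$. One series of the same total length gives only $\iota(\alpha+1/2)$. The difference matters most when moments are few and dependence is strong. If $\iota$ is near 2 and $\alpha$ is near 0, one series barely allows $p>n$, whereas $M+1$ series allow $p=n^{M+1}$.

For independent observations, Li, Cai and Li (2022) obtained the minimax rate

$$\frac{s\log p}{\sum_kn_k}+\min\Big\{\frac{s\log p}{n_0},\ h\sqrt{\frac{\log p}{n_0}},\ h^2\Big\}.$$

See also Tian and Feng (2023), Li et al. (2024) and He et al. (2024). In that rate the sources enter only through their total size. Corollary 1 shows that both terms change once $p$ is large enough under polynomial dependence.

Tu, Frostig and Soltanolkotabi (2024) showed that independent trajectories restore the i.i.d. rate when their number is of the order of the dimension. In our setting a single extra series changes the exponent. The mechanism resembles diversity in fading channels, where the failure probabilities of independent branches multiply (Tse and Viswanath, 2005). We are not aware of an earlier product law or staircase rate in sparse regression.

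The idea is that one column can imitate another throughout study $k$ with probability about $n_k^{-\kappa}$, and it must do so in every study to mislead us. The upper bound is less immediate. A sparse vector can be cancelled by different columns in different studies, and polynomial tails do not permit a union bound over supports. We encode the failures of each study in a sparse random matrix and show that the product of these matrices vanishes.

## 3 Proof of Theorem 1

We use the $m$-dependent approximation of Liu and Wu (2010). For a causal process, put $\zeta_t^{[m]}=\mathbb E(\zeta_t\mid\eta_{t-m+1},\ldots,\eta_t)$, with $\zeta_t^{[0]}=\mathbb E\zeta_t$, and $d_{t,l}=\zeta_t^{[l+1]}-\zeta_t^{[l]}$. Since $d_{t,l}=\mathbb E(\zeta_t-\zeta_t'\mid\eta_{t-l},\ldots,\eta_t)$,

$$\zeta_t-\zeta_t^{[m]}=\sum_{l\ge m}d_{t,l},\qquad\|d_{t,l}\|_q\le\phi_{l,q}(\zeta). \tag{3.1}$$

For fixed $l$, the variables $d_{n,l},\ldots,d_{1,l}$ are martingale differences for the $\sigma$-fields $\mathcal G_t=\sigma(\eta_i:i\ge t-l)$, taken in reversed time. By (3.1), Condition 1 implies $\|v^\top x_t^{(k)}\|_\iota\le N_X|v|_2$.

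**Lemma 1.** *(i) If $W_t\in[-\tau,\tau]^p$ is a function of $\eta_{t-m+1},\ldots,\eta_t$, then*

$$\Big\|\,\Big|\sum_{t\le n}W_t(\zeta_t-\zeta_t^{[m]})\Big|_\infty\Big\|_\iota\le C\tau\sqrt{n\log p}\;\Delta_{m,\iota}(\zeta).$$

*(ii) If $\mathbb E\zeta_t=0$ and the numbers $a_{tj}$ satisfy $\sum_{t\le n}|a_{tj}|^\iota\le n$ for all $j\le p$, then*

$$\mathbb E\max_{j\le p}\Big|\sum_{t\le n}a_{tj}\zeta_t\Big|\le2\sqrt{n\log(2p)}\;\Delta_{0,q}(\zeta).$$

**Proof of Lemma 1:** (i) Theorem 4.1 of Pinelis (1994) states that martingale differences $\xi_t$ in a $(2,D)$-smooth separable Banach space satisfy

$$\Big\|\,\big|\textstyle\sum_t\xi_t\big|\,\Big\|_\iota\le C\iota\big\|\max_t|\xi_t|\big\|_\iota+C\sqrt\iota\,D\Big\|\big(\textstyle\sum_t\mathbb E_{t-1}|\xi_t|^2\big)^{1/2}\Big\|_\iota .$$

The $\ell_{2\log p}$ norm on $\mathbb R^p$ is $(2,\sqrt{2\log p})$-smooth and lies within a factor $\sqrt e$ of $|\cdot|_\infty$. For $l\ge m$, $W_t$ is $\mathcal G_{t+1}$-measurable, so the $W_td_{t,l}$ are martingale differences. Hence

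$$\Big\|\,\big|\textstyle\sum_tW_td_{t,l}\big|_\infty\Big\|_\iota\le C\tau\sqrt{n\log p}\,\phi_{l,\iota}(\zeta).$$

Now sum over $l\ge m$.

(ii) Fix $l$, and let $U_t=d_{t,l}^2+\mathbb E(d_{t,l}^2\mid\mathcal G_{t+1})$, $S_j=\sum_ta_{tj}d_{t,l}$ and $V_j=\sum_ta_{tj}^2U_t$. As in Bercu and Touati (2008), the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb E\exp(\pm\lambda S_j-\lambda^2V_j/2)\le1$. By Jensen's inequality, for $\lambda>0$,

$$\mathbb E\max_j|S_j|\le\frac{\log(2p)}\lambda+\frac\lambda2\,\mathbb E\max_jV_j .$$

Since $2/\iota+2/q\le1$, Hölder's inequality gives $\max_jV_j\le n(n^{-1}\sum_tU_t^{q/2})^{2/q}$. The mean of the right side is at most $2n\phi_{l,q}^2(\zeta)$. Optimize over $\lambda$ and sum over $l$. ∎

The next lemma concerns one study, so we drop the index $k$. It places no polynomial restriction on $p$.

**Lemma 2.** *Let $K=\max(1,2N_X/c_0)$, $B\ge1$ and $0<\theta\le1$. Put $D=s\sqrt B/\theta$, and suppose that*

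$$\bar m:=\frac{n}{D^\gamma\log(pB)}\ge C .$$

*There exist an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-1/B$ and a random $p\times p$ matrix $G$, both determined by the covariate innovations, such that:*

*(a) each column of $G$ has at most $C\bar m^{-\kappa}$ nonzero entries in expectation;*

*(b) on $\mathcal E$, for every $B$-regular $T$ with $|T|\le2s$ and every $v\in\mathbb R^T$,*

$$|v-G_{TT}v|_2\le3Kn^{-1/2}|X_Tv|_2+\theta|v|_2,\qquad|G_{TT}|_2\le5K\sqrt B .$$

**Proof of Lemma 2:** *Step 1: instruments with short memory.* Let $m=\lfloor c\bar m\rfloor$, with $c$ chosen in Step 2, and let

$$\widetilde\Sigma=\mathbb E\,x_t^{[m]}x_t^{[m]\top}=\mathbb E\,x_t^{[m]}x_t^\top .$$

By (3.1), $\lambda_{\min}(\widetilde\Sigma)\ge c_0-N_X^2m^{-2\alpha}$, which is at least $c_0/2$ when $\bar m$ is large. Hence $f_t=\widetilde\Sigma^{-1}x_t^{[m]}$ satisfies

$$\mathbb Ef_tx_t^\top=I,\qquad\|v^\top f_t\|_\iota\vee\|v^\top x_t\|_\iota\le K|v|_2 .$$

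Define $\tau$, $a$ and $L$ by

$$K^{\iota/2}\tau^{1-\iota/2}=\frac1{24KD},\qquad a=\frac\theta{4s}\ge\frac1{4D},\qquad L=\Big\lceil\frac{9K^2B}{a^2}\Big\rceil=\lceil144K^2D^2\rceil .$$

Then $\tau D\asymp D^{\gamma/4}$, $L\ge2s$ and $1/L\le a/3$.

Let $W_{ti}$ and $Z_{tj}$ be $f_{ti}$ and $x_{tj}$ clipped to $[-\tau,\tau]$, and let $W$ and $Z$ be the corresponding $n\times p$ matrices. Clipping changes each variable by at most $1/(24KD)$ in $L^2$. Therefore

$$|\mathbb EW_{ti}Z_{tj}-\mathbb I(i=j)|\le\frac1{12D}\le\frac a3 . \tag{3.2}$$

For a unit vector $v$ with at most $L$ nonzero entries, the same bound gives

$$\|v^\top W_t\|_2\le K+\frac{\sqrt L}{24KD}\le2K. \tag{3.3}$$

*Step 2: the event $\mathcal E$.* Let $\mathcal E$ be the event that every entry of $W^\top W/n$ and of $W^\top Z^{[m]}/n$ is within $1/L$ of its mean. These entries are averages of $(m-1)$-dependent variables bounded by $\tau^2$. By Hoeffding (1963, Section 5d),

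$$\mathbb P(\mathcal E^c)\le4p^2\exp\Big(-\frac{\lfloor n/m\rfloor}{2\tau^4L^2}\Big).$$

Since $\tau^4L^2\le CD^\gamma$, this is at most $1/B$ when $c$ is small enough. On $\mathcal E$, (3.3) yields

$$n^{-1}|W_U|_2^2\le4K^2+1\le9K^2\qquad\text{whenever }|U|\le L. \tag{3.4}$$

*Step 3: the matrix $G$.* Let $A=W^\top Z/n$. Set $G_{ij}=(I-A)_{ij}$ if $\mathcal E$ holds, $|X_j|_2^2\le Bn$ and $|(I-A)_{ij}|>a$. Otherwise set $G_{ij}=0$.

Suppose that column $j$ had nonzero off-diagonal entries on a set $U$ of size $L$. Then (3.4) would give

$$La^2<|W_U^\top Z_j/n|_2^2\le9K^2B,$$

which contradicts the definition of $L$. So every column has at most $L$ nonzero entries.

We have $\mathbb EW_{ti}Z^{[m]}_{tj}=\mathbb EW_{ti}Z_{tj}$. By (3.2) and the definition of $\mathcal E$, column $j$ can therefore be nonzero only if

$$|W^\top(Z_j-Z_j^{[m]})/n|_\infty>a/3 .$$

Clipping does not increase dependence measures. By Lemma 1(i) and Markov's inequality, this event has probability at most

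$$C\Big(\tau D\sqrt{\frac{\log p}n}\,m^{-\alpha}\Big)^\iota\le C\big(D^{-\gamma/4}\,\bar m^{-\alpha-1/2}\big)^\iota\le CD^{-2}\bar m^{-\kappa}.$$

Multiplying by $L\le CD^2$ proves (a).

*Step 4: regular sets.* Let $T$ be as in (b), and work on $\mathcal E$. The moment bound in the definition of regularity gives

$$n^{-1/2}|X_T-Z_T|_F\le\tau^{1-\iota/2}\sqrt{Bs}\le\frac{\theta}{24K}.$$

With (3.4), this implies $|A_{TT}v|_2\le3Kn^{-1/2}|X_Tv|_2+\theta|v|_2/8$.

Each $j\in T$ has $|X_j|_2^2\le Bn$, so all entries of $(I-A-G)_{TT}$ are at most $a$ in absolute value. Its spectral norm is thus at most $2sa=\theta/2$. This proves the first inequality in (b). The second follows from it, because $|G_{TT}|_2\le2+3K\sqrt B$. ∎

**Lemma 3.** *Let $G_1,\ldots,G_r$ be $d\times d$ matrices of spectral norm at most $R$. Suppose that there is no sequence $j_0,\ldots,j_r$ with $(G_k)_{j_{k-1}j_k}\ne0$ for all $k$. Then, with $\nu=\min(r,d)$, every $v\in\mathbb R^d$ satisfies*

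$$|v|_2\le\nu(1+R)^{\nu-1}\max_k|v-G_kv|_2 .$$

**Proof of Lemma 3:** Denote the maximum by $e$. The hypothesis gives $G_1\cdots G_r=0$, so

$$v=\sum_{k=1}^rG_1\cdots G_{k-1}(I-G_k)v .$$

Hence $|v|_2\le r(1+R)^{r-1}e$.

For the bound in terms of $d$, let $U$ be any nonempty set of indices. There exist $i\in U$ and $k$ such that $(G_k)_{ij}=0$ for all $j\in U$, since otherwise a forbidden sequence could be built inside $U$. For this $i$,

$$|v_i|\le e+R|v_{U^c}|_2 .$$

Start with $U=\{1,\ldots,d\}$ and remove such indices one at a time. Each removal takes $|v_{U^c}|_2$ from a value $x$ to at most $(1+R)x+e$. After $d$ removals, $|v|_2\le d(1+R)^{d-1}e$. ∎

**Lemma 4.** *Under the conditions of Theorem 1, let $\nu=\min(r,2s)$. With probability at least $1-2r/B$,*

$$|v|_2\le6KB^\nu\max_{k\in\mathcal I}n_k^{-1/2}|X^{(k)}v|_2$$

*for every $v$ whose support has at most $2s$ elements and is $2B$-regular in all studies of $\mathcal I$.*

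**Proof of Lemma 4:** Label the studies in $\mathcal I$ as $1,\ldots,r$. Apply Lemma 2 to each of them, with $2B$ in place of $B$ and $\theta=B^{-\nu}/2$. For $C_0$ large, we have $D\le s\Gamma/B$ and $\log(2pB)\le B\log p$. Hence $\bar m\ge B^{\gamma-1}m_k\ge B^3m_k$, and the lemma applies.

We obtain independent matrices $G^{(1)},\ldots,G^{(r)}$. Let $F^{(k)}$ be the matrix with entries $\mathbb I(G^{(k)}_{ij}\ne0)$. By Lemma 2(a), all column sums of $\mathbb EF^{(k)}$ are at most $m_k^{-\kappa}/B$. Independence and (1.2) give

$$\mathbb E\big(\mathbf 1^\top F^{(1)}\cdots F^{(r)}\mathbf 1\big)=\mathbf 1^\top(\mathbb EF^{(1)})\cdots(\mathbb EF^{(r)})\mathbf 1\le p\prod_{k=1}^r\frac{m_k^{-\kappa}}B\le\frac1B .$$

The variable on the left counts the sequences $j_0,\ldots,j_r$ with $G^{(k)}_{j_{k-1}j_k}\ne0$ for all $k$. So, with probability at least $1-2r/B$, there is no such sequence and all $r$ events of Lemma 2 hold.

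On this event, Lemma 3 applies to the matrices $G^{(k)}_{TT}$ for every support $T$ in the statement, with $R=5K\sqrt{2B}$. Its constant is at most $\{2(1+R)\}^\nu\le B^\nu$. By Lemma 2(b),

$$|v|_2\le B^\nu\Big(3K\max_kn_k^{-1/2}|X^{(k)}v|_2+\theta|v|_2\Big).$$

Since $B^\nu\theta=1/2$, the result follows. ∎

**Proof of Theorem 1:** We may assume $r\le B$, since otherwise the claim is empty. Let $S$ be the support of $\beta^*$. We first collect some events for a single study, whose index we suppress.

Put $\iota'=\min(\iota/2,2)>1$. By Hölder's inequality, the process $x_{ti}x_{tj}$ has $\Delta_{0,\iota'}\le2N_X^2$. By (3.1) and Burkholder's inequality, each entry of $X^\top X/n-\Sigma$ has $L^{\iota'}$ norm at most $Cn^{1/\iota'-1}$. Since $\iota'\le2$ and $n\ge s^\gamma$,

$$\mathbb E|X_S^\top X_S/n-\Sigma_{SS}|_F\le C(s^2n^{1-\iota'})^{1/\iota'}\le C .$$

We also have $|\Sigma|_2\le N_X^2$, $\mathbb E|x_{tj}|^\iota\le N_X^\iota$ and $\mathbb E|X\delta|_2^2\le N_X^2nh^2$.

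Let $\sigma_j=(n^{-1}\sum_t|x_{tj}|^\iota)^{1/\iota}$, and apply Lemma 1(ii) conditionally on $X$ with $a_{tj}=x_{tj}/\sigma_j$, where $0/0=0$. By Markov's inequality, with probability at least $1-C/B$, the set $S$ is $B$-regular and

$$n^{-1}|X\delta|_2^2\le Bh^2,\qquad n^{-1}|X_j^\top\epsilon|\le B\sigma_j\sqrt{\log p/n}\quad\text{for all }j. \tag{3.5}$$

Intersect these events over $k\in\mathcal I$ with the event of Lemma 4. The intersection has probability at least $1-C_0r/B$.

Let $v=\widehat\beta-\beta^*$, with support $T$. Then $|T|\le2s$ and $T$ is $2B$-regular in every study of $\mathcal I$. By Hölder's inequality, $\sum_{j\in T}\sigma_j^2\le2Bs$ in each of them. Put

$$Q=\max_{k\in\mathcal I}n_k^{-1/2}|X^{(k)}v|_2,\qquad\lambda=\sqrt{s\log p\big/\min_{k\in\mathcal I}n_k}.$$

Because $\beta^*$ is feasible in (1.1), the bounds (3.5) give

$$Q^2\le\sum_{k\in\mathcal I}\frac2{n_k}(\epsilon^{(k)}-X^{(k)}\delta^{(k)})^\top X^{(k)}v\le2r\big(\sqrt2B^{3/2}\lambda|v|_2+\sqrt BhQ\big).$$

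Lemma 4 gives $|v|_2\le6KB^\nu Q$. Using this twice,

$$|v|_2\le108K^2rB^{2\nu+3/2}(\lambda+h)\le\Gamma^2(\lambda+h).\qquad∎$$

## 4 Proof of Theorem 2

We first construct a design in which a column occasionally copies other covariates for the whole observation period.

Fix the length $n$ and put $\bar n=n\log^2n$. Let $\bar\Phi$ be the standard normal tail function. By the Mills ratio bounds, there is an absolute constant $c_1>0$ such that $\bar\Phi(a+3/a)\ge c_1\bar\Phi(a)$ for $a\ge1$. Define $\rho$, $a$ and $H$ by

$$\rho=2\bar\Phi(a)=4\bar n^{-\kappa}/c_1,\qquad H=\lceil16na^2\rceil .$$

For large $n$ we have $1\le a^2\le C\log n$. Let $\vartheta$ be the odd continuous function that equals $0$ on $[0,a]$, equals $\pi/2$ on $[a+1/a,\infty)$, and is linear in between.

Take i.i.d. innovations $(z_t,\xi_t)\sim N(0,I_{2p})$, a set $S\subseteq\{1,\ldots,p\}$, and unit vectors $u_j\in\mathbb R^S$ for $j\notin S$. For $j\in S$, let $x_{tj}=z_{tj}$. For $j\notin S$, let

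$$x_{tj}=\cos(\omega_{tj})\,z_{tj}+\sin(\omega_{tj})\,u_j^\top z_{t,S},\qquad\omega_{tj}=\vartheta(g_{tj}),\qquad g_{tj}=\frac1{\sqrt H}\sum_{i=t-H+1}^t\xi_{ij}. \tag{4.1}$$

Say that column $j$ *copies* if $\omega_{tj}=\pi/2$ for all $1\le t\le n$. In that case $X_j=X_Su_j$. Say that it is *idle* if $\omega_{tj}=0$ for all these $t$.

**Lemma 5.** *For $n\ge C$, the process (4.1) satisfies Condition 1 with $\Sigma=I$, for all $p$, $S$ and $(u_j)$. Each column $j\notin S$ copies with probability at least $\bar n^{-\kappa}$ and is idle with probability at least $1-n\rho$.*

**Proof of Lemma 5:** The variables $\sin\omega_{tj}$ are centered, independent over $j$, and independent of $z_t$. Hence $\Sigma=I$.

Replacing the innovation at lag $l\ge H$ has no effect. For $1\le l<H$, it changes $g_{tj}$ and $\omega_{tj}$ into $g'_{tj}$ and $\omega'_{tj}$. Let $v$ be a unit vector. Given all the angles, $v^\top(x_t-x_t')$ is centered Gaussian with variance

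$$\sum_{j\notin S}v_j^2(\cos\omega_{tj}-\cos\omega'_{tj})^2+\sum_{i\in S}\Big\{\sum_{j\notin S}v_ju_{ji}(\sin\omega_{tj}-\sin\omega'_{tj})\Big\}^2 .$$

The inner sums have independent centered terms. The triangle inequality in $L^{\iota/2}$, the Marcinkiewicz–Zygmund inequality and $|u_j|_2=1$ give

$$\phi_{l,\iota}(v^\top x)\le C\|\omega-\omega'\|_\iota, \tag{4.2}$$

where we now drop the indices $t$ and $j$.

The function $\vartheta$ is $2a$-Lipschitz and vanishes on $[-a,a]$, and the pair $(g,g')$ is exchangeable. Thus

$$\|\omega-\omega'\|_\iota\le4a\|(g-g')\mathbb I(|g|>a)\|_\iota .$$

The difference $g-g'$ equals $g/H$ plus a centered Gaussian variable that is independent of $g$ and has variance at most $2/H$. Moreover, $\|g\,\mathbb I(|g|>a)\|_\iota\le Ca\rho^{1/\iota}$ and $a\le\sqrt H$. So $\phi_{l,\iota}(v^\top x)\le CaH^{-1/2}\rho^{1/\iota}$, and

$$\sup_{m\ge1}(m+1)^\alpha\Delta_{m,\iota}(v^\top x)\le CaH^{\alpha+1/2}\rho^{1/\iota}\le C(\log n)^{-\alpha}.$$

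The argument for (4.2), with $\omega'$ replaced by $0$, gives $\|v^\top(x_t-z_t)\|_\iota\le C\rho^{1/\iota}$. Hence $\phi_{0,\iota}(v^\top x)\le2\sqrt\iota+C\rho^{1/\iota}$. Condition 1 follows for large $n$, because $N_X\ge3\sqrt\iota$.

For the probability of copying, let $U=H^{-1/2}\sum_{i=n-H+1}^{1}\xi_{ij}$ be the part common to $g_{1j},\ldots,g_{nj}$. Its variance is at least $1-1/(16a^2)$. Therefore

$$\mathbb P(U\ge a+2/a)\ge\bar\Phi(a+3/a)\ge c_1\rho/2 .$$

Each difference $g_{tj}-U$ is $H^{-1/2}$ times the total of two partial sums of fewer than $n$ terms, all independent of $U$. By Kolmogorov's inequality,

$$\mathbb P\Big(\max_{t\le n}|g_{tj}-U|>1/a\Big)\le8a^2n/H\le1/2 .$$

So the column copies with probability at least $c_1\rho/4=\bar n^{-\kappa}$. The claim about idle columns is a union bound over $t$. ∎

**Proof of Theorem 2:** Let $\mathcal I$ be any set of studies, let $\mu>0$, and put $P=\lfloor p/s\rfloor$. Form $s$ disjoint groups of $P$ coordinates. Draw an index $J_i$ uniformly from group $i$, independently over $i$, and set $\beta^*=\mu\sum_ie_{J_i}$.

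In the studies of $\mathcal I$, use the design (4.1). Take $S$ to consist of $J_1,\ldots,J_s$ and the ungrouped coordinates, and take $u_j=e_{J_i}$ for the other members of group $i$. In the remaining studies, use i.i.d. $N(0,I)$ covariates. All errors are i.i.d. $N(0,1)$.

Let $\mathbb P$ be the joint law when $w^{(k)}=\beta^*$ for all $k$. Let $\mathbb Q$ be the joint law when instead $w^{(k)}=0$ for $k\notin\mathcal I$.

Given an estimator $\widetilde\beta$, let $\widetilde J_i$ maximize $\widetilde\beta_j$ over group $i$. If $\widetilde J_i\ne J_i$, that group contributes at least $\mu^2/2$ to $|\widetilde\beta-\beta^*|_2^2$. We claim that, with $\Lambda=P\prod_{k\in\mathcal I}\bar n_k^{-\kappa}$,

$$\mathbb Q(\widetilde J_i=J_i\text{ for all }i\in V)\le\Lambda^{-|V|}\qquad\text{for every }V\subseteq\{1,\ldots,s\}. \tag{4.3}$$

To prove this, let $\omega_j$ collect the angles of column $j$ at all observed times in all studies of $\mathcal I$. Its law has an atom at the constant path $\omega^*\equiv\pi/2$. By Lemma 5 and the independence of the studies, this atom has mass $\rho_*\ge\prod_{k\in\mathcal I}\bar n_k^{-\kappa}$.

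Set $\omega_{J_i}=\omega^*$. Each study of $\mathcal I$ can then be generated as

$$x_{tj}=\cos(\omega_{tj})z_{tj}+\sin(\omega_{tj})Y_{ti}\quad\text{for all }j\text{ in group }i,\qquad y_t=\mu\sum_iY_{ti}+\epsilon_t,$$

where $z$, $Y$ and $\epsilon$ are standard Gaussian arrays, independent of each other and of $(J,\omega)$. These formulas do not involve $J$. Under $\mathbb Q$, the data are therefore conditionally independent of $J$ given $\omega$.

The groups are independent. In group $i$, the pair $(J_i,(\omega_j)_j)$ has density $\mathbb I(\omega_{J_i}=\omega^*)/(P\rho_*)$ with respect to counting measure times the law of $P$ i.i.d. paths. So, given $\omega$, the index $J_i$ is uniform on the set $\mathcal C_i$ of columns in group $i$ with $\omega_j=\omega^*$. Finally, $|\mathcal C_i|-1$ is binomial with parameters $P-1$ and $\rho_*$, whence

$$\mathbb E|\mathcal C_i|^{-1}=\frac{1-(1-\rho_*)^P}{P\rho_*}\le\frac1\Lambda .$$

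This proves (4.3).

(i) Take $s=1$, $\mathcal I=\{0,\ldots,M\}$ and $\mu^2=2x$. Then $\mathbb P=\mathbb Q$ is a mixture of laws in $\mathcal P(1,0)$, and (4.3) gives the claim.

(ii) Choose $\mu$ so that $b:=N's\mu^2$ equals $(s\log\Lambda)/4$. Stack the studies outside $\mathcal I$ into $X$ and $\epsilon$. Under $\mathbb P$,

$$\log\frac{d\mathbb P}{d\mathbb Q}=\frac12|X\beta^*|_2^2+\epsilon^\top X\beta^* .$$

This has mean $b/2$ and variance $b^2/(2N')+b$. By Chebyshev's inequality, it exceeds $b$ with probability at most $2/N'+4/b$.

Let $E$ be the event that $\widetilde J_i=J_i$ for at least $s/2$ groups. By (4.3), $\mathbb Q(E)\le2^s\Lambda^{-s/2}$. Hence

$$\mathbb P(E)\le\frac2{N'}+\frac4b+e^b\,\mathbb Q(E)\le\frac2{N'}+\frac{16}{\log\Lambda}+(2\Lambda^{-1/4})^s .$$

Outside $E$, the squared error is at least $s\mu^2/4=s\log\Lambda/(16N')$. Since $\mathbb P$ is a mixture of laws in $\mathcal P(s,0)$, the claim follows.

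(iii) For $h>0$, take $s=1$, $\mathcal I=\{0\}$ and $\mu=h$. Then $\mathbb Q$ is a mixture of laws in $\mathcal P(1,h)$, and (4.3) gives the claim. ∎

**Proof of Corollaries 1 and 2:** For the upper bound in Corollary 1(i), apply Theorem 1 to the $r$ longest studies, with $B$ a large constant. Then $m_k=n^{a_k+o(1)}$, so (1.2) holds for large $n$.

For the lower bound, apply Theorem 2(ii) to the $r-1$ longest studies. Here $\log\Lambda\asymp\log p$ and $N'\le(M+1)n_{(r)}$, which gives the first term of $\psi_n$. Theorem 2(iii) gives the second term.

For the upper bound in Corollary 2, use all the studies and $B=(M+1)\log n$. Then $\Gamma=n^{o(1)}$ and $m_k=n^{1-o(1)}$, so (1.2) holds for large $n$ when $b<\kappa$.

Both impossibility statements follow from Theorem 2(i). ∎

## 5 Limits of the $\ell_1$ Estimation Approach

One may hope to replace (1.1) by a convex relaxation. Call $b\in\mathbb R^p$ *$\ell_1$-minimal* if $|b|_1\le|b+v|_1$ whenever $X^{(k)}v=0$ for all $k=0,\ldots,M$.

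Any Lasso solution with a positive penalty is $\ell_1$-minimal, whichever studies and responses it is fitted to. The Trans-Lasso is a sum of two such vectors, with or without source detection. The O-Trans-Lasso of Liu, Jia and Guo (2026, Section S7), adapted from Li et al. (2024), is itself $\ell_1$-minimal, because its constraints involve $\beta$ only through the vectors $X^{(k)}\beta$.

**Theorem 3.** *Fix $M$ and $s$, and let $S=\{1,\ldots,s\}$. Suppose that $\min_kn_k\to\infty$ and $p/\max_k(n_k\bar n_k^\kappa)\to\infty$. There are independent designs satisfying Condition 1 with $\Sigma^{(k)}=I$ such that, with probability tending to one, every $\ell_1$-minimal vector has at most $(M+2)^2$ nonzero coordinates in $S$.*

Take $s=4(M+2)^2$, $\beta^*=\mathbf 1_S$ and $h=0$. With probability tending to one, both transfer estimators then have squared error at least $s/2$, simultaneously for all positive tuning parameters. For equal sample sizes $n$, this failure occurs from dimension $n^{\kappa+1}$ onward, up to logarithms and whatever the fixed value of $M$. By contrast, (1.1) has squared error $O_{\mathbb P}(\log p/n)$ up to dimension $n^{(M+1)\kappa}$, again up to logarithms. Since $\kappa>1$, the gap appears with one source.

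Lecué and Mendelson (2017) found a separation between $\ell_0$ and $\ell_1$ recovery for independent rows, caused by heavy tails. Here every column is an i.i.d. Gaussian sequence, and the cause is dependence.

**Proof of Theorem 3:** Let $\mathcal U$ consist of the nonzero vectors in $\{-1,0,1\}^S$, scaled to unit length. Use the design (4.1) in every study with the same vectors $u_j$, distributed as evenly as possible over $\mathcal U$.

Let $N=\sum_kn_k$, and let $X$ be the stacked $N\times p$ design. Choose integers $d$ with $d/N\to\infty$ and $d\max_k\bar n_k^\kappa/p\to0$.

Since $\kappa>1$, Lemma 5 shows that a given column is idle in a given study with probability tending to one. The angles are independent over columns and studies. So, with probability tending to one, we can select the following columns using the angles alone:

- for each $u\in\mathcal U$ and each $k$, a set $T_{u,k}$ of $d$ columns with $u_j=u$ that copy in study $k$ and are idle in the other studies;
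- a set $T_0$ of $4N$ columns that are idle in all studies.

Put $b_u=d^{-1}\sum_k\mathbf 1_{T_{u,k}}$, so that $|b_u|_1=M+1$. Then $Xb_u=X_Su+e_u$, where $e_u\sim N(0,(M/d)I_N)$ given the angles. Hence $\max_u|e_u|_2=o_{\mathbb P}(1)$.

Given the angles, $X_{T_0}$ is an $N\times4N$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt N/2$ with probability at least $1-e^{-N/8}$ (Davidson and Szarek, 2001, Theorem II.13). On that event there is a vector $b_u'$ supported on $T_0$ with

$$Xb_u'=e_u,\qquad|b_u'|_1\le2\sqrt N\,|b'_u|_2\le4|e_u|_2 .$$

Thus, with probability tending to one, for every $u\in\mathcal U$ the vector $v_u=b_u-b_u'-u$ satisfies

$$Xv_u=0,\qquad(v_u)_S=-u,\qquad|(v_u)_{S^c}|_1\le M+2 .$$

Now let $b$ be $\ell_1$-minimal with $m\ge1$ nonzero coordinates in $S$, and take $u=\operatorname{sign}(b_S)/\sqrt m$. For small $\varepsilon>0$,

$$|b|_1\le|b+\varepsilon v_u|_1\le|b|_1-\varepsilon\sqrt m+\varepsilon(M+2).$$

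Hence $m\le(M+2)^2$. ∎
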